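# Deterministic Policy Gradient without the Horizon–Dimension Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Critic-free policy search explores either in parameter space, at a cost that grows with the number $d$ of parameters, or in action space, at a cost that grows with the horizon $H$. We show that both costs can be avoided at once, and we determine the minimax sample complexity. For $p$-dimensional actions, the number of rollouts needed to improve a deterministic policy to one with gradient norm at most $\epsilon$ is

$$\widetilde\Theta\Big(\min\{d,\ p\sqrt H,\ p\Gamma,\ p/\epsilon^2\}^2\,\epsilon^{-6}\Big),$$

where $\Gamma\in[1,\infty]$ measures the smoothness of the return as a functional of the policy. The last two terms involve neither $d$ nor $H$. They are attained by projecting zeroth-order gradient estimates onto sets built from sampled policy Jacobians, without a critic, a model or state resets. The lower bound holds for every algorithm, even with a generative model.

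## 1 Introduction

Policy search addresses continuous control by adjusting the parameters of a controller from observed rewards. For deterministic controllers, the Deterministic Policy Gradient (DPG) theorem [2] expresses the gradient through the known policy Jacobian and the unknown action-derivative of the $Q$-function. Without a critic, the unknown factor has to be measured by perturbing the controller.

Kumar, Kalogerias, Pappas and Ribeiro [1] proposed Zeroth-order DPG (ZDPG), which perturbs actions because the action dimension $p$ is usually far below the parameter dimension $d$. The price is a variance that grows with the horizon $H$. Vemula, Sun and Bagnell [3] formulated this as a trade-off: parameter-space exploration pays for $d$, and action-space exploration pays for $H$. The comparison recurs in later analyses of deterministic policy learning [4], in continuous-time control [6, 7], and in the training of long-horizon language agents [8]. These works study particular estimators. They leave open whether *every* method must pay one of the two prices.

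We answer this question.

- **Neither price is necessary.** Under the assumptions of [1], $\widetilde O(p^2\epsilon^{-10})$ rollouts suffice for all $d$ and $H$.
- **For smooth problems, avoiding both costs only logarithms.** If the return is $\Gamma$-smooth in the policy, $\widetilde O(\Gamma^2p^2\epsilon^{-6})$ rollouts suffice. For bounded $\Gamma$, this is the cost of random search over a single $p$-dimensional action.
- **The rates are optimal.** One lower bound matches the minimum of our upper bounds jointly in $d,p,H,\Gamma$ and $\epsilon$. It also applies to methods with critics, models and resets.

**Table 1.** Rollouts for $\|\nabla J\|\le\epsilon$, with regularity constants other than $\Gamma$ suppressed. Earlier rates keep their own normalizations and are converted from squared norms.

| Method | Rollouts |
|---|---|
| ZDPG, smooth $Q$-function [1] | $\mathrm{poly}(p,H)\,\epsilon^{-8}$ |
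| Action-space search [3] | $p^2H^4\epsilon^{-8}$ |
| Parameter-space search [3] | $d^2\epsilon^{-6}$ |
| White action noise (Lemma 3) | $p^2H\epsilon^{-6}$ |
| **Jacobian span (Lemma 1)** | $p^2\epsilon^{-10}$ |
| **Jacobian hull (Lemma 2)** | $p^2\Gamma^2\epsilon^{-6}$ |
| **Lower bound (Theorem 2)** | minimum of the four rows above |

Our main estimator writes the gradient as a telescoping sum over perturbation radii $r$. The term at radius $r$ is measured with noise of order $1/r$, but it lies close to $O(r)$ times the convex hull of sampled Jacobians. After projection onto that set, the two factors cancel.

Several ingredients are known. Perturbations held fixed along an episode appear in [13], and search in data-dependent subspaces in [14, 15]. Lasso gradient estimates appear in [16] under a sparsity assumption, which we do not make. We also use multilevel telescoping [17], atomic-norm denoising [18] and Maurey's sampling argument [19].

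The lower bound draws on zero-chains [20, 21] and on the sum of independent problems behind quadratic dimension bounds [23]. Zhou, Liu and Suzuki [22] use a different recursive multiscale chain for exact first-order queries. Earlier negative results for policy search concern particular algorithms [9] or oracles that hide the states [10]. The horizon-free guarantees for tabular problems [11, 12] depend on the number of states.

## 2 Deterministic Policy Gradient

Consider a Markov decision process (MDP) with a standard Borel state space, actions in $\mathbb R^p$, reward $R$, a fixed initial distribution, and horizon $H=1/(1-\gamma)\ge2$. For a policy $\pi$, define

$$J(\pi)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tR(s_t,a_t),\qquad \rho^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(s_t).$$

Let $Q^\pi$ be the usual, unnormalized, $Q$-function. The policies $\pi_\theta$, $\theta\in\mathbb R^d$, are known and differentiable in $\theta$. Write $J(\theta)=J(\pi_\theta)$ and $\Psi_\theta(s)=\nabla_\theta\pi_\theta(s)\in\mathbb R^{d\times p}$. Matrix norms are operator norms, and "$\ell$-smooth" means that the gradient is $\ell$-Lipschitz. Throughout, $\epsilon\in(0,1)$ and the constants $L,G,\ell,\Gamma\ge1$ are known.

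A *rollout* draws $T$ with $\mathbb P(T=t)=(1-\gamma)\gamma^t$ and runs a policy from the initial distribution through time $T$. It takes $H$ steps on average. Its final state has law $\rho^\pi$, and its final reward has mean $J(\pi)$.

**Assumption 1 (Bounded Jacobian).** $\|\Psi_\theta(s)\|\le1$ for all $\theta,s$.

**Assumption 2 (Bounded rewards).** $|R|\le1$.

**Assumption 3 (Regular $Q$-function).** Each $Q^{\pi_\theta}(s,\cdot)$ is $L$-Lipschitz and $G$-smooth, and the DPG formula holds:

$$\nabla J(\theta)=\mathbb E_{s\sim\rho^{\pi_\theta}}\big[\Psi_\theta(s)\nabla_aQ^{\pi_\theta}(s,\pi_\theta(s))\big].\tag{1}$$

**Assumption 4 (Smooth objective).** (a) $J(\theta)$ is $\ell$-smooth. (b) For $0<\sigma\le1$, so is the return $J^\sigma(\theta)$ of the Gaussian policy $\mathcal N(\pi_\theta(s),\sigma^2I)$.

Up to normalization, Assumptions 1–4(a) are those of [1]. Smoothness of the noisy objective is standard for action-based exploration [4], and we use it only in Lemma 3.

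Our fastest rate needs smoothness under small corrections of the policy. Fix $\theta$. Let $\mathcal B$ be the space of bounded Borel maps $\psi$ from $\{\Psi\in\mathbb R^{d\times p}:\|\Psi\|\le1\}$ to $\mathbb R^p$, with the supremum norm. Put

$$\pi^\psi(s)=\pi_\theta(s)+\psi(\Psi_\theta(s)),$$

and let $\mu_\psi$ be the law of $\Psi_\theta(s)$ for $s\sim\rho^{\pi^\psi}$. For $v\in\mathbb R^d$, define $e_v\in\mathcal B$ by $e_v(\Psi)=\Psi^\top v$.

**Assumption 5 (Smoothness in policy space).** For every $\theta$, the map $\psi\mapsto J(\pi^\psi)$ has a Fréchet derivative $J'_\psi$ whenever $\|\psi\|_\infty<1$. It obeys the chain rule $J'_0(e_v)=\langle\nabla J(\theta),v\rangle$, and for all $u\in\mathcal B$,

$$|J'_\psi(u)|\le\Gamma\|u\|_{L^2(\mu_\psi)},\qquad |J'_\psi(u)-J'_0(u)|\le\Gamma\|\psi\|_\infty\|u\|_\infty.\tag{2}$$

We write $\Gamma=\infty$ when Assumption 5 is not imposed. Section 5 derives it from smoothness of the reward and transition density in the action.

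Given $\theta_0$, the task is to find an **$\epsilon$-solution**, meaning a point $\hat\theta$ with

$$\|\nabla J(\hat\theta)\|\le\epsilon\qquad\text{and}\qquad J(\hat\theta)\ge J(\theta_0).$$

The second condition excludes reaching stationarity by moving to a plateau of poor policies. Our algorithms guarantee it, and our lower bound uses it.

## 3 Projected Zeroth-order Gradient Estimates

By (1), the gradient is an average of bounded vectors, each in the column space of one Jacobian. It therefore lies close to the span of about $L^2/\epsilon^2$ sampled Jacobians, and parameter-space search can be confined to that span. All proofs are in the supplementary material.

**Lemma 1 (Jacobian span).** Under Assumptions 1–4(a), for every $\theta$ one can construct $\hat g$ with $\mathbb E\|\hat g-\nabla J(\theta)\|^2\le\epsilon^2$ from

$$O\big(\ell^2\min\{d,\,pL^2\epsilon^{-2}\}^2\epsilon^{-4}\big)$$

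rollouts.

The dimension of this span grows with the number of samples. The Gaussian width of the corresponding convex hull grows only logarithmically, and the next estimator exploits this. Define a clipping map on $\mathbb R^p$ by

$$c(x)=x\quad(\|x\|\le\tfrac12),\qquad c(x)=\Big(1-\frac1{4\|x\|}\Big)\frac{x}{\|x\|}\quad(\|x\|>\tfrac12).$$

Then $\|c(x)\|<1$, and $\nabla c$ is Lipschitz and symmetric with eigenvalues in $[0,1]$.

> **Algorithm 1: Multiscale projected gradient estimate**
>
> **Input:** $\theta$, $\Gamma$, and an integer $n\ge2$.
>
> Set $K=\lfloor\frac12\log_2n\rfloor$, $W=\sqrt p+2\sqrt{\log n}$ and $r_j=2^{-j}$. A *level-$j$ rollout* draws $z\sim\mathcal N(0,I_d)$ once and runs the deterministic policy
> $$s\mapsto\pi_\theta(s)+r_j\,c\big(\Psi_\theta(s)^\top z/(2W)\big).$$
>
> 1. For each $j=0,\dots,K$, make $n$ level-$j$ rollouts and store $\Psi_\theta(s_T)$. Let $\mathcal K=\mathrm{conv}\{\Psi v:\Psi\text{ stored},\ \|v\|\le1\}$.
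> 2. For each $j$, make $n$ fresh level-$j$ rollouts, with Gaussian vectors $z_i$ and final rewards $R_i$. Set $y_j=\frac{2W}{r_jn}\sum_iR_iz_i$, and set $y_{-1}=0$.
> 3. Return $\hat g=\sum_{j=0}^K\Pi_j(y_j-y_{j-1})$, where $\Pi_j$ is the Euclidean projection onto $6\Gamma r_j\mathcal K$.

Each projection is a convex least-squares problem with a group-Lasso constraint.

**Lemma 2 (Jacobian hull).** Under Assumptions 1, 2 and 5, Algorithm 1 satisfies

$$\big(\mathbb E\|\hat g-\nabla J(\theta)\|^2\big)^{1/2}\le(K+1)\Big(\frac{9W\sqrt\Gamma}{n^{1/4}}+\frac{7\Gamma}{\sqrt n}\Big).$$

Hence $\widetilde O(\Gamma^2p^2\epsilon^{-4})$ rollouts give mean squared error at most $\epsilon^2$.

For short horizons, the classical likelihood-ratio estimator [5] is preferable.

**Lemma 3 (White action noise).** Under Assumptions 1–4, $O(\ell Gp^2H\epsilon^{-4})$ rollouts give an estimate of $\nabla J(\theta)$ with mean squared error at most $\epsilon^2$.

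## 4 Convergence Analysis and Optimality

Gradient ascent with these estimators gives the upper bound.

**Theorem 1.** Under Assumptions 1–5, with $\Gamma\in[1,\infty]$, an $\epsilon$-solution can be found with probability at least $1-\delta$ using

$$\widetilde O\Big(\frac{\ell}{\epsilon^6}\min\Big\{\ell^2d^2,\ \ \ell Gp^2H,\ \ \Gamma^2p^2,\ \ \frac{\ell^2L^4p^2}{\epsilon^4}\Big\}\Big)$$

rollouts. The hidden factors are polylogarithmic in $p,\Gamma,\ell,1/\epsilon,1/\delta$, with $p$ and $\Gamma$ entering only for the third term. They do not involve $d$ or $H$. The first and fourth terms need only Assumptions 1–4(a). The third needs only Assumptions 1, 2, 4(a) and 5.

For the converse, we give the learner a *generative model*: it may choose any state and action, and it observes the reward and a sampled next state.

**Theorem 2.** There is an absolute constant $C$ with the following property. Let $\Gamma\in[1,\infty]$ and

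$$D=\min\{d,\ p\sqrt H,\ p\Gamma,\ p\epsilon^{-2}\},\qquad\Lambda=C\log(2D/\epsilon),$$

and suppose that $\min\{d,H,1/\epsilon\}\ge\Lambda^5$. Consider any algorithm that returns an $\epsilon$-solution with probability at least $1/2$ on every problem satisfying Assumptions 1–5 with $L=G=\ell=1$. On some such problem, with a policy linear in $\theta$, its expected number of generative-model calls is at least

$$H\,D^2\epsilon^{-6}\Lambda^{-40}.$$

Since a rollout costs $H$ calls on average, the two theorems match. In this range, **the minimax complexity is $\widetilde\Theta(D^2\epsilon^{-6})$ rollouts, or $\widetilde\Theta(HD^2\epsilon^{-6})$ transitions.**

For large $d$, the optimal number of rollouts grows linearly in $H$ until $H\approx\min\{\Gamma^2,\epsilon^{-4}\}$ and then stops growing. Under the assumptions of [1] alone, $p^2\epsilon^{-10}$ is the best possible rate that is uniform in $d$ and $H$. On these classes, critics, models and resets improve the worst case by at most logarithmic factors.

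## 5 Example: Dynamics That Are Smooth in the Action

In a given MDP, the regularity constants may themselves depend on $H$. The next result bounds $\ell$ and $\Gamma$ and shows when they do not.

**Proposition 1.** Let Assumptions 1 and 2 hold. Suppose that $\pi_\theta(s)$ is $C^2$ in $\theta$ and $R$ is $C^2$ in $a$, with first and second derivatives of norm at most one. Suppose that transitions have a positive density $P(s'|s,a)$, which is $C^2$ in $a$ and permits two differentiations under integrals over finite trajectories. Assume that for some $\kappa\ge1$, all $(s,a)$ and all unit action directions $u,v$,

$$\mathbb E_{s'}\big[(\partial_uP/P)^2\big]\le\kappa/H,\qquad\mathbb E_{s'}\big[(\partial_u\partial_vP/P)^2\big]\le\kappa^2/H.\tag{3}$$

Then Assumptions 4(a) and 5 hold with $\ell=8\kappa$ and $\Gamma=6\kappa$.

For instance, consider a system controlled at time step $h\le1/2$:

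$$s_{t+1}=s_t+h\,b(s_t,a_t)+\sqrt h\,\xi_t,\qquad\xi_t\sim\mathcal N(0,I),\qquad\gamma=1-h.$$

Let the unknown drift $b$ be measurable in $s$ and $C^2$ in $a$, with both action-derivatives bounded by one. Then $\partial_uP/P=\sqrt h\langle\xi,\partial_ub\rangle$ and

$$\partial_u\partial_vP/P=h\big(\langle\xi,\partial_ub\rangle\langle\xi,\partial_vb\rangle-\langle\partial_ub,\partial_vb\rangle\big)+\sqrt h\langle\xi,\partial_u\partial_vb\rangle.$$

The second moments are at most $h$ and $2h^2+h$, so (3) holds with $\kappa=2$. Gaussian tails justify the differentiations. Thus $\widetilde O(p^2\epsilon^{-6})$ rollouts suffice for every time step, state dimension and number of parameters. By contrast, the variance of the likelihood-ratio estimator can diverge as $h\to0$ [6, 7].

## 6 Conclusions and Future Work

Sampled policy Jacobians contain enough information to remove both the horizon and the parameter dimension from the rollout complexity of policy search, and the resulting rates are minimax optimal up to logarithms.

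Several questions remain. Without Assumption 4(b), our bounds need not match when $p\sqrt H$ is the smallest term of $D$. Assumption 5 can fail for noiseless dynamics, and it would be useful to know which conditions improve on $\epsilon^{-10}$ there. We have not optimized the logarithmic factors or tested the estimators numerically.

# Supplementary Material

## A Proof of Lemma 1

Put $k=\lceil9L^2/\epsilon^2\rceil$. If $d\le pk$, let $V=\mathbb R^d$. Otherwise, draw $s_1,\dots,s_k\sim\rho^{\pi_\theta}$ by rollouts, and let $V$ be the span of the columns of their Jacobians.

In the second case, $V$ contains $\frac1k\sum_i\Psi_\theta(s_i)\nabla_aQ^{\pi_\theta}(s_i,\pi_\theta(s_i))$. By (1), this is an average of independent vectors with mean $\nabla J(\theta)$ and norm at most $L$. In both cases, therefore,

$$\mathbb E\,\mathrm{dist}(\nabla J(\theta),V)^2\le\epsilon^2/9,\qquad m:=\dim V\le\bar m:=\min\{d,pk\}.$$

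If $m=0$, return zero. Otherwise put $r=\epsilon/(3\ell)$, draw $u$ uniformly from the unit sphere of $V$, and let $R$ be the final reward of a rollout of $\pi_{\theta+ru}$. The sphere identity [24] gives

$$\mathbb E\big[(m/r)Ru\mid V\big]=\Pi_V\,\mathbb E_v\nabla J(\theta+rv),$$

where $v$ is uniform in the unit ball of $V$. This is within $\ell r=\epsilon/3$ of $\Pi_V\nabla J(\theta)$. The average of $\lceil9\bar m^2/(r\epsilon)^2\rceil$ such vectors has conditional variance at most $\epsilon^2/9$. Adding the three errors in $L^2$ proves the lemma. ∎

## B Proof of Lemma 2

For $\|\Psi\|\le1$, the function $z\mapsto\|\Psi^\top z\|$ is 1-Lipschitz and has Gaussian mean at most $\sqrt p$. Gaussian concentration gives, for fixed matrices of norm at most one,

$$\mathbb P(\|\Psi^\top z\|>W)\le n^{-2},\qquad\mathbb E\max_{i\le n^2}\|\Psi_i^\top z\|\le W.\tag{4}$$

Note also that $n^{-1/2}\le r_K<2n^{-1/2}$.

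**Step 1: the mean at each level.** Define

$$\psi_{j,z}(\Psi)=r_j\,c\Big(\frac{\Psi^\top z}{2W}\Big),\qquad(C_zu)(\Psi)=\nabla c\Big(\frac{\Psi^\top z}{2W}\Big)u(\Psi),\qquad\mathcal L_j(u)=\mathbb E_zJ'_{\psi_{j,z}}(C_zu).$$

We have $\|\psi_{j,z}\|_\infty<r_j\le1$. Since $\nabla c$ is Lipschitz, $z\mapsto\psi_{j,z}$ is Fréchet differentiable into $\mathcal B$. Hence the bounded function $z\mapsto J(\pi^{\psi_{j,z}})$ has the bounded derivative $\frac{r_j}{2W}J'_{\psi_{j,z}}(C_ze_v)$ in direction $v$. By Gaussian integration by parts, $g_j:=\mathbb Ey_j$ satisfies

$$\langle g_j,v\rangle=\mathcal L_j(e_v).\tag{5}$$

Let $\nu_j=\mathbb E_z\mu_{\psi_{j,z}}$, which is the law of a Jacobian stored at level $j$. The first inequality in (2) and Jensen's inequality give

$$|\mathcal L_j(u)|\le\Gamma\|u\|_{L^2(\nu_j)}.\tag{6}$$

Both inequalities in (2) together give

$$|\mathcal L_j(u)-J'_0(u)|\le\Gamma r_j\|u\|_\infty+\Gamma\,\mathbb E_z\|C_zu-u\|_{L^2(\mu_0)}\le2\Gamma r_j\|u\|_\infty.\tag{7}$$

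For the last step, $(C_zu-u)(\Psi)$ has norm at most $\|u\|_\infty$ and vanishes when $\|\Psi^\top z\|\le W$. The measure $\mu_0$ does not depend on $z$, so (4) bounds the expectation by $\|u\|_\infty/n\le r_j\|u\|_\infty$.

Taking $u=e_v$ in (7) yields

$$\|g_K-\nabla J(\theta)\|\le4\Gamma/\sqrt n.\tag{8}$$

**Step 2: the increments lie near the hull.** Put $g_{-1}=0$, $b_j=g_j-g_{j-1}$ and $A_j=6\Gamma r_j$. Let $j\ge1$ and $\bar\nu=(\nu_j+\nu_{j-1})/2$. By (6) and the Riesz representation theorem, there is a Borel map $w$ with

$$(\mathcal L_j-\mathcal L_{j-1})(u)=\int\langle w,u\rangle\,d\bar\nu,\qquad\|w\|_{L^2(\bar\nu)}\le2\Gamma.$$

Apply (7) at both levels to $u=w/\|w\|$, with $u=0$ where $w=0$. This gives $\int\|w\|\,d\bar\nu\le2\Gamma(r_j+2r_j)=A_j$. By (5), $b_j=\int\Psi w(\Psi)\,d\bar\nu$.

Summing over the $2n$ Jacobians stored at these two levels, define

$$\bar b=\frac1{2n}\sum_i\Psi_iw(\Psi_i),\qquad\bar A=\frac1{2n}\sum_i\|w(\Psi_i)\|.$$

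Then $\bar b\in\bar A\mathcal K$, $\mathbb E\bar b=b_j$ and $\mathbb E\bar A\le A_j$. Both $\bar b$ and $\bar A$ have variance at most $2\Gamma^2/n$. Since $\mathcal K$ is convex, contains zero and lies in the unit ball,

$$\|\Pi_jb_j-b_j\|\le\|\bar b-b_j\|+(\bar A-A_j)_+.$$

Consequently,

$$\big(\mathbb E\|\Pi_jb_j-b_j\|^2\big)^{1/2}\le3\Gamma/\sqrt n.\tag{9}$$

For $j=0$, represent $\mathcal L_0$ by $w$ with $\|w\|_{L^1(\nu_0)}\le\|w\|_{L^2(\nu_0)}\le\Gamma$. The same argument with $n$ samples gives (9).

**Step 3: projection removes the noise.** Condition on the stored Jacobians, of which there are at most $n^2$. The support function of the symmetric set $\mathcal K$ is the seminorm $|x|_{\mathcal K}=\max_i\|\Psi_i^\top x\|$.

Let $\varepsilon_i$ be independent random signs. Use symmetrization, and then the contraction principle [26] conditionally on the pairs $(R_i,z_i)$. Since $|R_i|\le1$,

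$$\mathbb E|y_j-g_j|_{\mathcal K}\le\frac{4W}{r_jn}\mathbb E\Big|\sum_i\varepsilon_iR_iz_i\Big|_{\mathcal K}\le\frac{4W}{r_jn}\mathbb E\Big|\sum_i\varepsilon_iz_i\Big|_{\mathcal K}\le\frac{4W^2}{r_j\sqrt n},$$

where the last step uses (4). Thus $\xi_j=y_j-y_{j-1}-b_j$ satisfies $\mathbb E|\xi_j|_{\mathcal K}\le6W^2/(r_j\sqrt n)$.

Projection onto a closed convex set is firmly nonexpansive, so

$$\|\Pi_j(b_j+\xi_j)-\Pi_jb_j\|^2\le\langle\xi_j,\Pi_j(b_j+\xi_j)-\Pi_jb_j\rangle\le2A_j|\xi_j|_{\mathcal K}.$$

In expectation, the radius cancels:

$$\mathbb E\|\Pi_j(y_j-y_{j-1})-\Pi_jb_j\|^2\le72\,\Gamma W^2/\sqrt n.\tag{10}$$

Finally, $\sum_jb_j=g_K$. Combining (8), (9) and (10) by the triangle inequality in $L^2$ proves the lemma. ∎

## C Proof of Lemma 3

The performance difference identity [25] states that

$$J^\sigma(\theta)-J(\theta)=\mathbb E\big[Q^{\pi_\theta}(s,\pi_\theta(s)+\sigma\xi)-Q^{\pi_\theta}(s,\pi_\theta(s))\big],$$

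where $s$ follows the discounted state distribution of the Gaussian policy and $\xi\sim\mathcal N(0,I_p)$ is independent of $s$. By Assumption 3, $|J^\sigma-J|\le Gp\sigma^2/2$ everywhere.

The function $J^\sigma-J$ is $2\ell$-smooth, so a gradient step increases it by at least $\|\nabla J^\sigma-\nabla J\|^2/(4\ell)$. Hence

$$\|\nabla J^\sigma-\nabla J\|^2\le4\ell Gp\sigma^2.$$

For a rollout with action noises $\sigma\xi_t$, the likelihood-ratio estimate $\sigma^{-1}R(s_T,a_T)\sum_{t\le T}\Psi_\theta(s_t)\xi_t$ is unbiased for $\nabla J^\sigma$. The summands are martingale differences, so its second moment is at most $pH/\sigma^2$. Take $\sigma^2=\epsilon^2/(8\ell Gp)$ and average $\lceil2pH/(\sigma\epsilon)^2\rceil$ estimates. ∎

## D Proof of Theorem 1

Apply the cheapest of Lemmas 1–3 at accuracy $\epsilon/24$. Each estimate is within $\epsilon/12$ of the gradient with probability at least $3/4$. Among $O(\log(2\ell/(\epsilon\delta)))$ independent estimates, more than half have this property, except with probability $\delta\epsilon^2/(24\ell)$.

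Select an estimate $\hat g$ that is within $\epsilon/6$ of more than half of the estimates. On the preceding event, such an estimate exists, and any such estimate satisfies $\|\hat g-\nabla J(\theta)\|\le\epsilon/4$.

Start at $\theta_0$. If $\|\hat g\|\le3\epsilon/4$, stop, in which case $\|\nabla J(\theta)\|\le\epsilon$. Otherwise move to $\theta+\hat g/\ell$. This increases $J$ by at least

$$\frac1\ell\Big(\frac{\|\hat g\|^2}2-\frac{\epsilon\|\hat g\|}4\Big)\ge\frac{3\epsilon^2}{32\ell}.$$

Since $|J|\le1$, there are at most $22\ell/\epsilon^2$ such moves. Cap the number of iterations accordingly and take a union bound. The objective increases at every move, so the output is an $\epsilon$-solution. ∎

## E Proof of Theorem 2

We construct a function whose stationary points can be reached only by discovering many random keys in order. Its Lipschitz constant and dimension are polylogarithmic. We then embed a sum of independent copies in an MDP that reveals only one noisy value of the sum per $H$ transitions.

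### E.1 A chain of keys

On $\mathbb R^b$, let $\phi(y)=\sqrt{1+\|y\|^2}-1$. Fix two radially nonincreasing $C^2$ functions whose profiles do not depend on $b$:

- $\beta$ equals $1$ on $\|y\|\le1$ and $0$ on $\|y\|\ge2$.
- $\tilde\beta$ takes values in $[0,4]$, is constant near zero, vanishes on $\|y\|\ge3$, and has radial slope at most $-2$ on $1\le\|y\|\le2$.

A *key* is a uniform vector $w\in\{\pm6/\sqrt b\}^b$, and all keys are independent. Write

$$\beta_w(y)=\beta(y-w),\qquad\tilde\beta_w(y)=\tilde\beta(y-w),\qquad\eta_w(y)=6+\phi(y)-\phi(y-w)\in[0,12].$$

Put $U_j=28(j+1)2^j$. A level-$j$ chain is a pair of functions $(h,\chi)$ on $\mathbb R^{b(2j+1)}$. It is defined recursively, together with a deterministic function $\Phi_j$.

At level $0$, there is one key $v$, called a *leaf*, and $h=\eta_v$, $\chi=\beta_v$, $\Phi_0=\phi$.

At level $j\ge1$, write the argument as $(x,2^jy,2^jy')$ with $y,y'\in\mathbb R^b$. Take two independent level-$(j-1)$ chains $(h^0,\chi^0)$ and $(h^1,\chi^1)$, both in the variable $x$, and two new keys $u,v$. Set

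$$\begin{aligned}
A&=h^0(x)+2^j\chi^0(x)\eta_u(y),\\
B&=U_{j-1}+h^1(x)+2^j\eta_u(y)+2^j\chi^1(x)\eta_v(y'),\\
h&=(1-\beta_u(y))A+\beta_u(y)B+2^j\tilde\beta_u(y),\\
\chi&=\beta_v(y'),\qquad\Phi_j=\Phi_{j-1}(x)+2^j\phi(y)+2^j\phi(y').
\end{aligned}$$

At every level, let $g=h-\Phi_j$. Order the keys as follows: those of the first subchain, then $u$, then those of the second subchain, then $v$.

A level-$K$ chain has keys $w_1,\dots,w_M$, where $M<3\cdot2^K$, and $2^K$ of them are leaves. A point *touches* a key $w$ if the argument of $\beta_w$ at that point is at distance less than $3$ from $w$. This forces $\langle w,e\rangle>\sqrt{27}$, where $e$ is the direction of that argument. By Hoeffding's inequality,

$$\mathbb P(\text{a fixed point touches }w)\le e^{-3b/8}.\tag{11}$$

**Lemma 4.** For a level-$K$ chain, with $U=U_K$, the following hold.

1. $g(0)\ge0$, $g\le U$, $\|\nabla g\|=O((K+1)^2)$ and $\|\nabla^2g\|=O(1)$, with absolute constants.
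2. Every point where $\|\nabla g\|<1/2$ touches $w_M$.
3. Define $g^{(t)}$ by replacing $\beta_{w_i}$ and $\tilde\beta_{w_i}$ with zero for all $i\ge t$. Then $g^{(t)}\le U$, and $g^{(t)}$ depends only on $w_1,\dots,w_t$. It equals $g$ at points touching none of $w_t,\dots,w_M$. If $w_t$ is a leaf, it enters $g^{(t)}$ only through a term $\eta_{w_t}$ with coefficient in $[0,1]$.

*Proof.* (1) Since $U_j=2U_{j-1}+28\cdot2^j$, induction gives $0\le h\le U_j$. Also $\Phi_j\ge0=\Phi_j(0)$.

In the unscaled variables, the functions $\beta_u,\tilde\beta_u,\eta_u,\eta_v,\chi^0,\chi^1$ have gradients $O(2^{-j})$ and Hessians $O(4^{-j})$. Thus $\nabla h$ is a convex combination of $\nabla h^0$ and $\nabla h^1$, plus a term of norm $O(j)$. This gives $\|\nabla h\|=O((j+1)^2)$. Likewise, $\nabla^2h$ is a convex combination of $\nabla^2h^0$ and $\nabla^2h^1$, plus a term of norm $O(j^22^{-j})$, and these terms are summable. Finally, $\|\nabla\Phi_j\|\le\sqrt{2j+1}$ and $\|\nabla^2\Phi_j\|\le1$.

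(2) We prove a stronger claim by induction: for every constant $\nu\ge0$, the inequality $\|\nabla(g+\nu\chi)\|<1/2$ implies $\chi=1$.

At level $0$, $g+\nu\chi=6-\phi(y-v)+\nu\beta(y-v)$. Its radial slope about $v$ is below $-1/2$ when $\|y-v\|\ge1$, which proves the claim.

At level $j$, we have $B\ge A$. With $\omega=(1-\beta_u)\chi^0+\beta_u\in[0,1]$, the gradient in the variable $2^jy$ is

$$2^{-j}(B-A)\nabla\beta_u(y)+\nabla\tilde\beta_u(y)-(1-\omega)\nabla\phi(y)-\omega\nabla\phi(y-u).\tag{12}$$

Suppose that $\|\nabla(g+\nu\chi)\|<1/2$.

- If $1\le\|y-u\|\le2$, the component of (12) pointing toward $u$ is at least $2-1=1$, a contradiction.
- If $\|y-u\|>2$, the $x$-gradient is $\nabla(g^0+\nu'\chi^0)$ with $\nu'=2^j\eta_u(y)\ge0$. By induction $\chi^0=1$, so $\omega=1$. The component of (12) toward $u$ then exceeds $1/2$, again a contradiction.
- Hence $\|y-u\|<1$. The $x$-gradient is $\nabla(g^1+\nu'\chi^1)$ with $\nu'=2^j\eta_v(y')\ge0$, so $\chi^1=1$. The gradient in $2^jy'$ is then $-\nabla\phi(y'-v)+2^{-j}\nu\nabla\beta(y'-v)$. As at level $0$, this forces $\chi=1$.

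(3) The bound $h\le U$ used only the ranges of the component functions, so it survives the replacement. In the recursion, each occurrence of $\eta_{w_i}$ with $i>1$ is multiplied by $\beta_{w_{i-1}}$ or by $\beta_{w_i}$. All occurrences with $i>t$ therefore disappear. The replaced functions vanish at points that do not touch their keys. Finally, the coefficient of a leaf's $\eta$ is a product of factors $\beta_u$ and $1-\beta_u$. ∎

To make the function bounded, let $S(t)=t$ for $t\ge-3U$ and $S(t)=-3U+U\tanh(3+t/U)$ otherwise. Put $f=S\circ g$. Since $0\le S'\le1$ and $|S''|\le1/U$, there is an absolute constant $C_0$ with

$$-4U\le f\le U,\qquad\|\nabla f\|\le C_0(K+1)^2,\qquad\|\nabla^2f\|\le C_0.\tag{13}$$

### E.2 Noisy values reveal the keys slowly

**Lemma 5.** Let $K\ge6$, $\lambda>0$, $m=\lfloor10^{-3}\lambda^{-2}\rfloor\ge1$ and $N=2^{K-2}m$. Suppose that $MNe^{-3b/8}\le0.01$. A learner adaptively chooses points $x$ and offsets $o$ with $|o|+4U\lambda\le1/2$. For each choice, it receives a fresh random sign with mean $o+\lambda f(x)$. Then the probability that one of its first $N$ points touches $w_M$ is at most $0.02$.

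*Proof.* Define a modified oracle with a counter $t$, initially $1$. It increments the counter by one if the query touches $w_t$, and it stops if the counter reaches $M+1$. Otherwise it answers with mean $o+\lambda S(g^{(t)}(x))$, using the updated counter.

Given the history and the counter value $t$, the keys after $w_t$ remain independent and uniform. By (11), with probability at least $0.99$, none of the first $N$ queries touches a key whose index exceeds the counter at the time of the query. By Lemma 4(3), the true and modified oracles can be coupled to agree on this event. On the same event, touching $w_M$ requires the counter to reach $M+1$.

Let $w_t$ be a leaf. Condition on $w_1,\dots,w_{t-1}$ and on the history at the moment the counter becomes $t$, before the next answer. The key $w_t$ is still uniform. Consider a reference experiment that freezes the counter and replaces $\eta_{w_t}$ with zero. In that experiment, the queries are independent of $w_t$, so the next $m$ of them touch it with probability at most $me^{-3b/8}\le0.01$.

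Restoring $\eta_{w_t}$ changes each mean by at most $12\lambda$, and all means lie in $[-1/2,1/2]$. The KL divergence between signs with means $a,a'$ in this interval is at most $\frac43(a-a')^2$. The $m$ answers therefore contribute at most $192m\lambda^2\le0.192$. By Pinsker's inequality, the probability of a touch increases by at most $0.31$. Freezing the counter has no effect before the first touch.

Thus each leaf takes more than $m$ queries with conditional probability at least $1/2$. Count a leaf that is never reached as slow too. The number of slow leaves then stochastically dominates $\mathrm{Bin}(2^K,1/2)$, so it is at least $2^{K-2}$ with probability at least $1-e^{-2^K/8}\ge0.99$. In that case, the counter cannot reach $M+1$ within $N$ queries. ∎

### E.3 The hard MDP

Take the constant $C$ in $\Lambda$ sufficiently large, and set

$$b=\lfloor\Lambda\rfloor,\qquad n=\lceil D\Lambda^{-10}\rceil,\qquad\alpha=\Lambda^{-5},\qquad r=\frac{40\epsilon}{\alpha\sqrt n},\qquad\lambda=\alpha r^2=\frac{1600\epsilon^2\Lambda^5}{n}.$$

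Let $K$ be the largest integer with $U_K\le1/(8n\lambda)$. Since $\epsilon\le\Lambda^{-5}$, we have $6\le K\le2\log_2(1/\epsilon)$. Hence the chain dimension $q=b(2K+1)$ and the gradient bound in (13) are both at most $\Lambda^2$.

In the notation of Lemma 5, $2^K\ge\epsilon^{-2}\Lambda^{-7}$ and $m\ge n^2\epsilon^{-4}\Lambda^{-11}$. Therefore

$$N\ge D^2\epsilon^{-6}\Lambda^{-39}.\tag{14}$$

Also $MN\le3(2D/\epsilon)^8$, so the condition on $b$ in Lemma 5 holds.

We have $nq\le d\Lambda^{-8}+\Lambda^2\le d$. Take $n$ independent copies $f_i=S\circ g_i$, acting on disjoint blocks $x_i\in\mathbb R^q$ of $x\in\mathbb R^d$, and define

$$F(x)=\lambda\sum_{i=1}^nf_i(x_i/r).$$

Then $|F|\le1/2$ and $\|\nabla^2F\|\le C_0\alpha$.

Partition the $nq$ coordinates used by $F$ into $k=\lceil nq/p\rceil$ nonempty *groups* of size at most $p$. Let the columns of $E_i\in\mathbb R^{d\times p}$ be the coordinate vectors of group $i$, padded with zero columns. Put $k_0=\min\{\sqrt H,\Gamma,\epsilon^{-2}\}$ and $\bar n=\max\{1,n/p\}$. Then

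$$\bar n\le1+k_0\Lambda^{-10},\qquad k\le2\Lambda^2\bar n\le\min\{4\Lambda^2k_0,\ H\}.\tag{15}$$

A group meets at most $\min\{p,n\}$ blocks, so $\|E_i^\top\nabla F\|\le\alpha r\Lambda^2\sqrt{\min\{p,n\}}=40\epsilon\Lambda^2/\sqrt{\bar n}$. It follows that

$$k\|E_i^\top\nabla F\|\le80\Lambda^4\epsilon\sqrt{\bar n}\le80\Lambda^4(\epsilon+\Lambda^{-5})\le1/8.\tag{16}$$

Let $\tau=\lfloor H/k\rfloor\ge H/(2k)$ and $i(t)=1+\lfloor t/\tau\rfloor$. The states are the pairs $(t,x)$, with $0\le t\le k\tau$ and $x\in\mathbb R^d$, together with two absorbing states $\pm1$. The initial state is $(0,0)$, and $\theta_0=0$.

- For $t<k\tau$, action $a$ moves $(t,x)$ to $(t+1,\ x+E_{i(t)}a/\tau)$. The policy plays $E_{i(t)}^\top\theta$.
- At $(k\tau,x)$, the state is unchanged with probability $1-1/H$. Otherwise it moves to a random absorbing state with mean $F(x)$. Here and in the absorbing states, actions have no effect and the policy plays zero.
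- The reward is $\pm1$ in the absorbing state $\pm1$, and zero elsewhere.

If a compact state space is desired, as in [1], relabel $x$ by a point of $(-1,1)^d$ and add the boundary as absorbing states with zero reward.

**Assumptions 1–4.** Assumptions 1 and 2 are immediate. The value of $(k\tau,x)$ is $H\gamma F(x)/(1+\gamma)$. Since $\gamma^H\ge1/4$,

$$J(\theta)=c_\gamma F(\theta),\qquad c_\gamma=\frac{\gamma^{k\tau+1}}{1+\gamma}\in[1/12,\,1/2].$$

Similarly, $J^\sigma(\theta)=c_\gamma\mathbb EF(\theta+\sigma\xi/\sqrt\tau)$ for a standard Gaussian vector $\xi$. Both functions are 1-smooth.

For $t<k\tau$, the $Q$-function equals

$$\frac{H\gamma^{k\tau-t+1}}{1+\gamma}\,F(x'+E_{i(t)}a/\tau),$$

where $x'$ does not depend on $a$. By (16), its Lipschitz constant in $a$ is at most $(H/\tau)/(8k)\le1$. By (15), its smoothness constant is at most

$$C_0\alpha H/\tau^2\le4C_0\alpha k^2/H\le64C_0/\Lambda\le1.$$

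At all other states, it is constant in $a$. Summing over $t<k\tau$ verifies (1).

**Assumption 5.** The Jacobian at time $t<k\tau$ is $E_{i(t)}$, so

$$J(\pi^\psi)=c_\gamma F\Big(\theta+\sum_{i=1}^kE_i\psi(E_i)\Big).$$

This functional is Fréchet differentiable and satisfies the required chain rule. We have $\mu_\psi(\{E_i\})\ge\tau\gamma^H/H\ge1/(8k)$. Hence (16) gives

$$|J'_\psi(u)|\le\sum_i\frac{\|u(E_i)\|}{8k}\le\|u\|_{L^2(\mu_\psi)}.$$

By (15),

$$|J'_\psi(u)-J'_0(u)|\le C_0\alpha k\|\psi\|_\infty\|u\|_\infty\le\Gamma\|\psi\|_\infty\|u\|_\infty.$$

### E.4 Completion of the proof

Suppose that an algorithm makes at most $HN/40$ calls in expectation on each of these MDPs. The keys affect an observation only when a call at some $(k\tau,x)$ produces an absorption. This happens with probability $1/H$, independently of the keys and the past, and it reveals a sign with mean $F(x)$.

The algorithm can therefore be simulated with at most $N/40$ sign queries in expectation. With probability at least $39/40$, it uses fewer than $N$. Stop the simulation, with output zero, if it requests an $N$th sign, and count the output $\hat\theta$ as one more query.

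Fix $i$ and condition on all copies except $f_i$. Their contribution to $F$ is an admissible offset, so Lemma 5 applies. The point $\hat\theta_i/r$ touches the last key of copy $i$ with probability at most $0.02$. By Markov's inequality, with probability at least $0.92$ this happens for at most $n/4$ copies.

On that event, suppose that $J(\hat\theta)\ge J(0)$. Then $\sum_if_i(\hat\theta_i/r)\ge0$. Each term is at most $U$, so at most $n/4$ copies have $g_i(\hat\theta_i/r)<-3U$. At least $n/2$ copies therefore have $S'=1$ and do not touch their last key. Lemma 4(2) gives

$$\|\nabla J(\hat\theta)\|\ge\frac1{12}\cdot\frac{\alpha r}2\sqrt{\frac n2}=\frac{40}{24\sqrt2}\,\epsilon>\epsilon.$$

Averaged over the keys, the success probability is thus at most $1/40+0.08<1/2$. A successful algorithm must consequently make more than $HN/40$ calls in expectation on some instance. By (14), this is at least $HD^2\epsilon^{-6}\Lambda^{-40}$. ∎

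## F Proof of Proposition 1

Let $\pi$ be any measurable deterministic policy, and let $u,v$ be bounded measurable maps from states to actions. Along a rollout, let $X_t,Y_t,Z_t$ be the values of $\partial_uP/P$, $\partial_vP/P$ and $\partial_u\partial_vP/P$ at transition $t$, with directions $u(s_t),v(s_t)$. Each sequence consists of martingale differences. Write $X,Y,Z$ for the sums over $t<T$.

By (3),

$$\mathbb EX^2=\mathbb E\sum_{t<T}X_t^2\le\frac\kappa H\sum_{t\ge0}\gamma^{t+1}\mathbb E\|u(s_t)\|^2\le\kappa\|u\|^2_{L^2(\rho^\pi)}.$$

The same bound holds for $Y$ with $v$, and $\mathbb EZ^2\le\kappa^2\|u\|_\infty^2\|v\|_\infty^2$.

With $R$ denoting the final reward, differentiation of the trajectory density gives

$$\partial_uJ=\mathbb E[\partial_uR+RX],$$

$$\partial_u\partial_vJ=\mathbb E\Big[\partial_u\partial_vR+Y\partial_uR+X\partial_vR+R\Big(XY-\sum_{t<T}X_tY_t+Z\Big)\Big].$$

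Conditionally on $T$, the bounds on these expressions grow at most linearly in $T$, uniformly in $\pi$. This justifies differentiating the geometric mixture term by term. Cauchy–Schwarz now yields

$$|\partial_uJ|\le2\kappa\|u\|_{L^2(\rho^\pi)},\qquad|\partial_u\partial_vJ|\le(1+2\sqrt\kappa+3\kappa)\|u\|_\infty\|v\|_\infty\le6\kappa\|u\|_\infty\|v\|_\infty.$$

Thus $J$ is Fréchet differentiable under bounded perturbations of the policy, with a $6\kappa$-Lipschitz derivative. Restricting to perturbations of the form $\psi\circ\Psi_\theta$ gives (2).

Finally, $\theta\mapsto\pi_\theta$ is 1-Lipschitz in the supremum norm and has a 1-Lipschitz derivative. The chain rule gives $J'_0(e_v)=\langle\nabla J(\theta),v\rangle$ for $v\in\mathbb R^d$, and it shows that $J(\theta)$ is $(6\kappa+2\kappa)$-smooth. ∎
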